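\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{claim}[definition]{Claim}
\newtheorem{fact}[definition]{Fact}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}

\title{How Much Must a Collusion-resistant\\ Transaction Fee Mechanism Burn?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transaction fee mechanism is \emph{good} if it is incentive compatible for users (DSIC) and for the miner (MMIC), and no off-chain agreement improves on the joint utility of honest play (OCA-proofness). The good mechanisms known for continuous values burn all fees. We determine how much burning is necessary, for risk-neutral agents with unbounded single-parameter values and a protocol that has trusted randomness.

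When blocks have no hard size limit, we give a simple anonymous good mechanism that pays the miner half of all fees above a fixed amount, on every bid profile. In large markets with known independent priors, good mechanisms earn a $\frac12-o(1)$ fraction of Myerson's optimal revenue, and $\frac12$ is the best possible guarantee.

We then allow any downward-closed constraint on blocks and drop anonymity, letting the miner bid under any unused identity. The allocation of every good mechanism is dominated by one fixed feasible lottery. If users pay $P>0$ and the allocated value falls short of that lottery's by $D$, then at least $\frac P2 e^{-D/P}$ is burned. In the limit of many bidders, this inequality exactly describes the possible divisions of value among users, the miner, burning and deadweight loss. Deterministic good mechanisms always burn everything.
\end{abstract}

\section{Introduction}

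A blockchain's transaction fee mechanism (TFM) decides which transactions are confirmed, what their senders pay, and how much of the payment reaches the miner who builds the block. The rest is \emph{burned}. Roughgarden \cite{Rou21} proposed three requirements for a TFM. Users should want to bid truthfully (DSIC). The miner should not gain by omitting bids or inserting fake ones (MMIC). The miner and the users should not gain jointly from an off-chain agreement (OCA-proofness). Following Gafni and Yaish \cite{GY24}, we call a mechanism with all three properties \emph{good}.

The standard good mechanism is a posted price that is burned in full, which is how Ethereum's EIP-1559 behaves when block space is plentiful. It gives the miner nothing. This matters because fees are expected to pay for security as block rewards decline \cite{LSZ19}.

The known results suggest that zero revenue is unavoidable. Chung and Shi \cite{CS23} prove this for the stronger collusion notion of side-contract-proofness (SCP), even with unlimited blocks. Gafni and Yaish \cite{GY24} separate OCA-proofness from SCP, but find that a good mechanism still has zero revenue with one bidder. They find the same for deterministic single-item mechanisms, including non-anonymous ones. Chung, Roughgarden and Shi \cite{CRS24} show that with finite blocks, a symmetric good mechanism cannot confirm any bid, even using randomness.

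These results leave open randomized mechanisms that either have no hard block limit or distinguish between bidders. So we ask: \emph{can a good TFM pay its miner, and if so, how much?} Our results hold in the plain model, with exact incentive constraints, unbounded values, risk-neutral agents and trusted protocol randomness.

\begin{itemize}
\item \textbf{The miner can keep half.} For blocks with no hard limit, we define the \emph{binomial auction}, which has a reserve $r$ and a soft capacity $k$. It is anonymous and good. If at most $k$ bids exceed $r$, it acts as the burned posted price $r$. Otherwise, the miner receives exactly half of the fees in excess of $kr$ (Theorem~\ref{thm:half}).

\item \textbf{Half of the optimal revenue, and no better guarantee.} With unlimited blocks and known independent priors, a good mechanism earns $\frac12-o(1)$ of Myerson's optimal revenue, as that revenue grows relative to the largest monopoly price. No constant above $\frac12$ holds for all priors (Theorem~\ref{thm:myerson}).

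\item \textbf{Good mechanisms reserve space in advance.} Take any downward-closed constraint on blocks, assume no symmetry, and let the miner use any unused identity. Let $q_i$ be the supremum of bidder $i$'s confirmation probability. Then all the $q_i$ are feasible \emph{simultaneously} (Theorem~\ref{thm:quota}). The finite-block impossibility of good symmetric mechanisms is an immediate consequence.

\item \textbf{The exact frontier.} In the same generality, let $P>0$ be the total payment at values $v$, let $B$ be the burn, and let $D$ be the amount by which the allocated value falls short of $q\cdot v$. Then
\[
B\ \ge\ \frac P2\,e^{-D/P}
\]
(Theorem~\ref{thm:burn}). In particular, each coin paid to the miner requires another to be burned or lost. Every division of $q\cdot v$ that obeys the inequality is approached by good mechanisms as the number of bidders grows. This holds with unlimited blocks, and also with any fixed block size and registered bidders (Theorem~\ref{thm:frontier}).

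\item \textbf{Randomness is necessary.} Under any downward-closed constraint, a deterministic good mechanism is a system of personalized posted prices, all burned (Theorem~\ref{thm:det}).
\end{itemize}

\subsection{Technical Overview}

OCA-proofness makes the joint utility $W$ a convex function of the values, with the allocation as a subgradient. DSIC then gives each user her marginal contribution to $W$, and the miner gets what remains (Lemma~\ref{lem:potential}). MMIC becomes a system of inequalities between a profile and its sub-profiles.

We study these inequalities along two paths. The first scales all values up. By convexity the burn becomes negligible relative to the values, and by MMIC so do the payments. It follows that $W$ is asymptotically additive, so that all bidders approach their maximal confirmation probabilities together.

The second path thins the market, keeping each bidder with probability $s$. Let $\rho(s)$ be the expected revenue and $y(s)$ the expected sum of burn and deadweight loss. The marginal contribution formula gives $sy'=y+\rho$. Resistance to one fake bid gives $s\rho'\le y+\rho$. Hence $\rho\le y$, which is the source of the factor $\frac12$. Resistance to many fake bids gives $\rho(s)\ge sP-B$, and integrating this produces the exponential.

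For the constructions, the idea is to let supply grow in proportion to the price. The area under such a supply curve is half of the fees and is burned, while the miner keeps the other half. A deterministic supply curve fails, because a losing fake bid can move the price for free. We therefore use a random one. A bid $b>r$ is vetoed by each higher bid with probability $r/b$, and is confirmed if it receives fewer than $k$ vetoes. We analyze this rule through an ascending auction on randomly truncated bids. Fake bids can only make that auction stop later, and after the honest stopping time the miner's payoff is a supermartingale (Lemma~\ref{lem:mmic}). Multiplying bids by suitable random weights traces out the rest of the frontier.

\subsection{Related Work}

\subsubsection*{Impossibility Results}
The closest works are \cite{GY24} and \cite{CRS24}. We use the model of \cite{GY24}, including the named bidders of its Appendix~B. Two of its observations are our starting point: revenue is zero with one bidder, and therefore, with two bidders, neither pays more than the total burn. Theorem~\ref{thm:det} extends its deterministic single-item characterization to all downward-closed constraints.

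The notion of OCA-proofness in \cite{GY24}, which we adopt, is called \emph{global SCP} in \cite{CRS24}. Theorem~\ref{thm:quota} recovers the global SCP impossibility of \cite{CRS24} and shows what replaces it without symmetry. Roughgarden's original notion is weaker, as it lets the jointly optimal strategy be untruthful; \cite{CRS24} also prove a finite-block impossibility for truthful mechanisms under that notion. Our constructions satisfy both notions. Our upper bounds concern the notion of \cite{GY24}.

\subsubsection*{Obtaining Revenue}
Earlier positive results change the requirements or the value space. They penalize unconfirmed fake bids \cite{CS23}, allow approximate incentive compatibility \cite{SCW23}, use Bayesian incentives \cite{CSZZ22,GY22}, discretize values \cite{GY22}, or restrict attention to collusion that is itself incentive compatible and individually rational \cite{FGR24}. Wu, Shi and Chung \cite{WSC24} obtain revenue linear in a promised number of honest users, with unlimited blocks, using multi-party computation and Bayesian guarantees. Several of these works achieve SCP, which our mechanisms cannot, by \cite{CS23}. In our results, a prior is used only to tune revenue and plays no role in the incentives.

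\subsubsection*{Burning Rules and Techniques}
Simply burning a fixed fraction of first-price payments is not OCA-proof \cite{Rou20}. Burns that depend on the number of confirmed bids appear in the deterministic characterization of \cite{GY22}, and a quadratic penalty on large blocks goes back to CryptoNote \cite{vS13}. Ganesh, Thomas and Weinberg \cite{GTW25} derive a burn identity for a different requirement, off-chain influence proofness.

Lemma~\ref{lem:potential} is a form of the classical uniqueness of Groves payments \cite{Hol79}. The thinning argument uses Owen's multilinear extension \cite{Owe72}. The stopping argument is close in spirit to the credibility of ascending auctions \cite{AL20}: a seller does not gain by raising the price on bidders with non-negative virtual values \cite{Mye81}.

\section{Model and Preliminaries}

Two routine proofs are deferred to Appendix~\ref{app:proofs}.

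\subsection{Transaction Fee Mechanisms}

There is a finite or countably infinite set $\I$ of identities. A \emph{profile} of values or bids is a vector in $[0,\infty)^{\I}$ with finite support, where $0$ represents an absent or omitted bid. We write $b_S$ for $b$ with all coordinates outside $S$ set to $0$, and $b_{-i}$ for $b$ with coordinate $i$ set to $0$. The unit vectors are $e_i$.

\subsubsection*{Feasibility}
The sets of bids that can be confirmed together form a downward-closed family. This covers size limits, public transaction sizes, multiple resources and conflicts. A \emph{feasible lottery} is a vector $q\in[0,1]^{\I}$ whose restriction to each finite $J\subseteq\I$ is the vector of marginals of a distribution over feasible subsets of $J$. The set $\X$ of feasible lotteries is convex and downward closed. With \emph{unlimited blocks}, $\X=[0,1]^{\I}$. With integer \emph{block size} $K$, it consists of the $q\in[0,1]^{\I}$ with $\sum_i q_i\le K$.

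\begin{definition}[Mechanism]
A mechanism maps each profile $b$ to confirmation probabilities $a(b)\in\X$, expected payments $p_i(b)$, and an expected total burn $B(b)$. We require $a_i(b)=0$ when $b_i=0$, individual rationality $0\le p_i(b)\le b_ia_i(b)$, and burn balance $0\le B(b)\le\sum_ip_i(b)$. The mechanism is \emph{deterministic} if every $a_i(b)$ is $0$ or $1$, and \emph{anonymous} if it commutes with permutations of $\I$.
\end{definition}

\begin{remark}
The protocol draws its randomness after the miner has fixed the bids in the block. Individual rationality and burn balance can be made to hold for every draw: charge a confirmed bid $p_i(b)/a_i(b)$, and burn the fraction $B(b)/\sum_jp_j(b)$ of each charge.
\end{remark}

\begin{definition}[Utilities]
Under honest play at values $v$, user $i$ has utility $u_i(v)=v_ia_i(v)-p_i(v)$. The user surplus, total fees, miner revenue and joint utility are
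\[
U=\sum_iu_i,\qquad P=\sum_ip_i,\qquad R=P-B,\qquad W=U+R=v\cdot a(v)-B(v).
\]
\end{definition}

\subsection{The TFM Desiderata}

\begin{definition}[DSIC]
For all $v$, $i$ and $t\ge0$, we have $u_i(v)\ge v_ia_i(t,v_{-i})-p_i(t,v_{-i})$.
\end{definition}

\begin{definition}[MMIC]
Given real bids $v$, suppose the miner keeps those in a set $S$, omits the rest, and adds any fake bids under identities outside $\supp v$. The resulting profile $b$ must satisfy $\sum_{i\in S}p_i(b)-B(b)\le R(v)$.
\end{definition}

Considering insertion and omission separately, MMIC implies
\begin{equation}\label{eq:mmic}
\sum_{i\in S}p_i(b)-B(b)\ \le\ R(b_S)\ \le\ R(b)\qquad\text{for all $b$ and $S$.}
\end{equation}
Conversely, \eqref{eq:mmic} bounds the payoff of any deviation by $R(b_S)=R(v_S)\le R(v)$. So MMIC is equivalent to \eqref{eq:mmic}, which we also use in the form
\begin{equation}\label{eq:mmic2}
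0\ \le\ R(b)-R(b_S)\ \le\ \sum_{j\notin S}p_j(b).
\end{equation}

The miner and the users together can produce any bid profile, and fake bids have no value to them. This gives the joint-utility form of OCA-proofness \cite{Rou21,GY24}.

\begin{definition}[OCA-proofness]
For all profiles $v$ and $b$, we have $W(v)\ge v\cdot a(b)-B(b)$.
\end{definition}

A mechanism is \emph{good} if it is DSIC, MMIC and OCA-proof. All the conditions are linear in $(a,p,B)$. Mixtures of good mechanisms are therefore good, and so is a good mechanism with all its rules multiplied by a constant in $[0,1]$.

\section{Understanding Good Mechanisms}

\subsection{The Joint Utility as a Potential}

\begin{fact}[Myerson \cite{Mye81}]\label{fact:myerson}
A mechanism is DSIC if and only if each $a_i(t,v_{-i})$ is non-decreasing in $t$ and $u_i(v)=\int_0^{v_i}a_i(t,v_{-i})\,dt$.
\end{fact}

\begin{lemma}\label{lem:potential}
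A mechanism is DSIC and OCA-proof if and only if, for all $v$, $b$ and $i$,
\begin{align}
W(v)&\ge W(b)+a(b)\cdot(v-b),\label{eq:subgrad}\\
u_i(v)&=W(v)-W(v_{-i}).\label{eq:marginal}
\end{align}
In that case $W$ is convex, and a profile $v$ with $n$ positive coordinates has
\begin{equation}\label{eq:rev}
R(v)=\sum_{i\in\supp v}W(v_{-i})-(n-1)W(v).
\end{equation}
\end{lemma}

\begin{proof}
Since $B(b)=b\cdot a(b)-W(b)$, inequality \eqref{eq:subgrad} restates OCA-proofness. It makes $W$ a maximum of affine functions with slopes in $[0,1]$. So $t\mapsto W(t,v_{-i})$ is convex and $1$-Lipschitz, with subgradient $a_i(t,v_{-i})$. This subgradient is non-decreasing, and its integral over $[0,v_i]$ is $W(v)-W(v_{-i})$. By Fact~\ref{fact:myerson}, DSIC is then equivalent to \eqref{eq:marginal}. Finally, \eqref{eq:rev} is the identity $R=W-U$.
\end{proof}

As $W(0)=0$, equation \eqref{eq:rev} gives zero revenue with a single bidder, as found in \cite{GY24}.

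\begin{remark}\label{rem:build}
The lemma also builds mechanisms. Take an allocation rule $a$ and a function $W$ with $W(0)=0$ that satisfy \eqref{eq:subgrad}, and set
\[
p_i(b)=b_ia_i(b)-W(b)+W(b_{-i}),\qquad B(b)=b\cdot a(b)-W(b).
\]
Applying \eqref{eq:subgrad} between $b$ and $b_{-i}$ in both directions gives individual rationality. Applying it with $v=0$ gives $B\ge0$. The remaining burn balance condition is $R\ge0$, which follows from \eqref{eq:mmic2} with $S=\emptyset$. Thus the result is a good mechanism whenever \eqref{eq:mmic2} holds.
\end{remark}

\subsection{Quotas}

\begin{definition}[Quota]
The quota of identity $i$ is $q_i=\sup_b a_i(b)$.
\end{definition}

In an ordinary auction, bidders compete for the same space. In the second-price auction, for example, every quota is $1$ although there is only one item. Good mechanisms cannot share space in this way.

\begin{theorem}\label{thm:quota}
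In a good mechanism, $\lim_{t\to\infty}a_i(tv)=q_i$ for every profile $v$ and every $i\in\supp v$. Consequently $q\in\X$. Conversely, every $q\in\X$ is the quota vector of a good mechanism.
\end{theorem}

\begin{proof}
By convexity and $W(0)=0$, the ratio $W(tv)/t$ is non-decreasing in $t$. It is at most $\sum_iv_i$, so it has a finite limit $W^\infty(v)$. Apply \eqref{eq:subgrad} at the bids $tv$, with values $0$ and $2tv$:
\[
\frac{W(tv)}t\ \le\ v\cdot a(tv)\ \le\ \frac{W(2tv)-W(tv)}t .
\]
Both ends tend to $W^\infty(v)$. Hence $v\cdot a(tv)\to W^\infty(v)$ and $B(tv)=o(t)$.

A single bidder yields no revenue, so \eqref{eq:mmic} with $S=\{i\}$ gives $p_i\le B$ at every profile. With $n=|\supp v|$, we get $0\le R(tv)\le nB(tv)=o(t)$. Then \eqref{eq:rev} yields
\begin{equation}\label{eq:additive}
(n-1)W^\infty(v)=\sum_{i\in\supp v}W^\infty(v_{-i}).
\end{equation}
For a single bidder, $tq_i\ge W(te_i)\ge ta_i(b)-B(b)$ for every $b$, by OCA-proofness. So $W^\infty(v_ie_i)=q_iv_i$. Induction on $n$ using \eqref{eq:additive} now gives $W^\infty(v)=q\cdot v$ for all $v$.

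It follows that $\sum_iv_i(q_i-a_i(tv))\to0$. Every term is non-negative, which proves the limit. For finite $J$, take $v=\sum_{i\in J}e_i$. The feasible lotteries on $J$ form a closed polytope, so it contains the restriction of $q$.

For the converse, confirm each positive bid $i$ with probability $q_i$, free of charge. Here $W(v)=q\cdot v$ and $R=0$, so the mechanism is good by Remark~\ref{rem:build}.
\end{proof}

\begin{corollary}\label{cor:finite}
Let the block size be $K<\infty$.
\begin{enumerate}
\item If $\I$ is infinite and a lone bid is treated in the same way under every identity, a good mechanism never confirms any bid.
\item If $|\I|=N\ge K$, the best fraction of the optimal welfare that the joint utility of a good mechanism can guarantee on all profiles is exactly $K/N$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\sum_iq_i\le K$. In the first case the quotas $q_i=\lim_ta_i(te_i)$ are all equal, hence zero. In the second case some $q_i$ is at most $K/N$, and then $W(e_i)\le K/N$. The free lottery with all quotas equal to $K/N$ attains the bound.
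\end{proof}

The first part recovers the impossibility of \cite{CRS24}. An anonymous good mechanism that is open to any number of users must therefore do without a hard limit on the block size, unless it is trivial.

\section{Deterministic Good Mechanisms}

Without randomness, neither unlimited blocks nor named bidders help the miner.

\begin{theorem}\label{thm:det}
Every deterministic good mechanism has zero revenue. Moreover, there are prices $r_i\in[0,\infty]$ such that bid $i$ is confirmed if $b_i>r_i$, is rejected if $b_i<r_i$, and pays $r_i$ when confirmed. Every finite set of identities with finite prices is feasible.
\end{theorem}

\begin{proof}
The function $a_i(te_i)$ is monotone with values in $\{0,1\}$, so $W(te_i)=(t-r_i)^+$ for some $r_i\in[0,\infty]$. Let $\overline W(v)=\sum_i(v_i-r_i)^+$. We prove $W=\overline W$ and $R=0$ by induction on the number $n$ of bidders. The case $n\le1$ is immediate.

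Fix a set $J$ of $n\ge2$ identities. By \eqref{eq:rev} and the induction hypothesis,
\[
R(v)=(n-1)\bigl(\overline W(v)-W(v)\bigr)\qquad\text{whenever }\supp v\subseteq J .
\]
Fix such a $v$ and some $j\in J$, and let $g(t)=R(t,v_{-j})$. This function is Lipschitz and non-negative, and $g(0)=0$ by induction. If $g(t)>0$, then \eqref{eq:mmic2} gives $p_j(t,v_{-j})\ge g(t)>0$, and so $a_j(t,v_{-j})=1$. Thus, almost everywhere on $\{g>0\}$,
\[
g'(t)=(n-1)\bigl(\one[t>r_j]-1\bigr)\le0 .
\]
A Lipschitz function with this property cannot rise above its initial value $0$. So $g=0$, which completes the induction.

The allocation and payments now follow from Lemma~\ref{lem:potential}. An identity with a finite price has quota $1$, so the last assertion follows from Theorem~\ref{thm:quota}.
\end{proof}

\section{Randomized Good Mechanisms}

\subsection{A Lower Bound on the Burn}

Define the \emph{deadweight loss} of a good mechanism relative to its quotas as
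\[
D(v)=\sum_iv_i\bigl(q_i-a_i(v)\bigr)\ge0 .
\]
The value of the quota lottery then splits into four non-negative parts:
\begin{equation}\label{eq:split}
q\cdot v=U+R+B+D .
\end{equation}
By Theorem~\ref{thm:quota}, $q\cdot v$ is at most the optimal feasible welfare. So the next theorem remains true if $D$ is measured against the optimal welfare instead.

\begin{theorem}\label{thm:burn}
At every profile, a good mechanism satisfies $R\le B+D$, or equivalently $U+2R\le q\cdot v$. If $P>0$, it also satisfies
\[
B\ \ge\ \frac P2\,e^{-D/P}.
\]
\end{theorem}

\begin{proof}
Let $Y(b)=q\cdot b-W(b)=B(b)+D(b)$. Fix $v$. For $s\in[0,1]$, let $S$ contain each member of $\supp v$ independently with probability $s$, and put
\[
y(s)=\E\,Y(v_S),\qquad \rho(s)=\E\,R(v_S).
\]
These are polynomials that vanish at $0$. For any set function $f$, differentiating in each bidder's inclusion probability gives
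\[
s\,\frac d{ds}\E f(S)=\E\sum_{i\in S}\bigl(f(S)-f(S\setminus\{i\})\bigr).
\]
Apply this to $Y$, using \eqref{eq:marginal} and then \eqref{eq:split}:
\begin{equation}\label{eq:ode}
sy'(s)=\E\bigl[q\cdot v_S-U(v_S)\bigr]=y(s)+\rho(s).
\end{equation}
Apply it to $R$, using \eqref{eq:mmic2} with one fake bid, and then $B\le Y$:
\[
s\rho'(s)\le\E\,P(v_S)=\E\bigl[R(v_S)+B(v_S)\bigr]\le\rho(s)+y(s).
\]
So $\rho'\le y'$ on $(0,1]$, and hence $\rho\le y$ on $[0,1]$. At $s=1$ this is $R\le B+D$.

From here on, $P$, $B$ and $D$ are evaluated at $v$. Taking expectations in the first inequality of \eqref{eq:mmic} gives $\rho(s)\ge sP-B$. Equation \eqref{eq:ode} says that $(y(s)/s)'=\rho(s)/s^2$. For every $s\in(0,1]$, we therefore have
\[
B+D=y(1)=\frac{y(s)}s+\int_s^1\frac{\rho(t)}{t^2}\,dt
\ \ge\ \frac{sP-B}s+\int_s^1\frac{tP-B}{t^2}\,dt,
\]
where we also used $y(s)\ge\rho(s)$. This simplifies to
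\[
D\ \ge\ P+P\ln\frac1s-\frac{2B}s .
\]
Let $P>0$. Sending $s\to0$ shows that $B\ne0$. If $2B\ge P$, the desired inequality is immediate. Otherwise, choose $s=2B/P$ to obtain $D\ge P\ln\frac P{2B}$.
\end{proof}

\subsection{Binomial Auctions}

We now construct mechanisms that match these bounds. The simplest is the following.

\begin{definition}[Binomial auction]\label{def:binomial}
Fix a reserve $r>0$ and an integer $k\ge1$. Rank the bids in decreasing order, breaking ties uniformly at random. Bids of at most $r$ are rejected. A bid $b_i>r$ with $m$ bids ranked above it is confirmed with probability $\Pr[\mathrm{Bin}(m,r/b_i)<k]$. Payments are those of Fact~\ref{fact:myerson}. If $n_r$ bids exceed $r$, the miner receives
\begin{equation}\label{eq:half}
R=\tfrac12\bigl(P-r\min\{n_r,k\}\bigr),
\end{equation}
and the remaining fees are burned.
\end{definition}

\begin{theorem}\label{thm:half}
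With unlimited blocks, the binomial auction is anonymous and good for every $r$ and $k$. When $n_r\le k$, every bid above $r$ is confirmed and pays $r$, which is burned.
\end{theorem}

\begin{example}
Let $r=k=1$, with bids $b_1>b_2>1$. The first bid is always confirmed and pays $1+\ln b_2$. The second is confirmed with probability $1-1/b_2$ and pays $\ln b_2$ in expectation. The miner receives $\ln b_2$. If the second bid is fake, it costs the miner exactly what it earns.
\end{example}

We prove the theorem for a larger family, which we also need for the remaining results.

\begin{definition}[Weighted binomial auction]\label{def:weighted}
The parameters are $r>0$, an integer $k\ge1$, a number $c\in[r,\infty]$, and independent bounded random weights $\theta_i\ge0$ with $\E\theta_i\le1$. For $z\ge r$, let
\[
\kappa(z)=\frac{\min\{z,c\}}r,\qquad G(z)=\int_r^z\kappa(t)\,dt .
\]
Let $\alpha_m(z)=\Pr[\mathrm{Bin}(m,1/\kappa(z))<k]$ for $z>r$, let $\alpha_m(z)=0$ for $z\le r$, and let $A_m(z)=\int_0^z\alpha_m(t)\,dt$. Rank the \emph{scores} $\theta_ib_i$ in decreasing order, breaking ties uniformly at random, and let $m_i$ be the number of scores ranked above $i$'s. Set
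\[
a_i(b)=\E\bigl[\theta_i\,\alpha_{m_i}(\theta_ib_i)\bigr],\qquad
W(b)=\E\sum_iA_{m_i}(\theta_ib_i),
\]
where zero scores contribute zero. Define payments and burn as in Remark~\ref{rem:build}.
\end{definition}

The weights only enter the formula for the probability $a_i(b)\le\E\theta_i$, so they may exceed $1$. The binomial auction will turn out to be the case $\theta_i\equiv1$ and $c=\infty$.

Incentive compatibility for the miner needs one condition. We call the parameters \emph{admissible up to} $H\in(0,\infty]$ if, for every $i$ and every bid $b_i\le H$,
\begin{equation}\label{eq:admissible}
z\ \mapsto\ \frac{z\Pr[\theta_ib_i>z]}{\kappa(z)}\quad\text{is non-increasing on }[r,\infty).
\end{equation}
If $c=\infty$, then $z/\kappa(z)=r$, so all weights are admissible up to $H=\infty$.

Call the weights \emph{smooth} if they have no atoms in $(0,\infty)$. The following claim, proved in Appendix~\ref{app:proofs}, lets us ignore ties.

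\begin{claim}\label{clm:smooth}
Let $\xi_i$ be independent and uniform on $[0,1]$, and let $\theta_i^\varepsilon=(1-\varepsilon\xi_i)\theta_i$ for $0<\varepsilon<1$. These weights are smooth, and they are admissible up to $H$ if the $\theta_i$ are. As $\varepsilon\to0$, their rules $a,W,p,B,R$ converge at every profile to those of the weights $\theta_i$.
\end{claim}

\subsubsection*{Shadow bids}
For the analysis, draw $T_i\in(r,\infty]$ independently of each other and of the weights, with $\Pr[T_i>z]=1/\kappa(z)$ for $z\ge r$. Define the \emph{shadow bids} and their counting function by
\[
Z_i=\min\{\theta_ib_i,T_i\},\qquad X(z)=|\{i:Z_i>z\}|\quad(z\ge r).
\]
Let $\tau=\min\{z\ge r:X(z)\le k\}$. This is the price in a $k$-unit ascending auction on the shadow bids with reserve $r$. Let $\tau_i$ be the least $z\ge r$ exceeded by at most $k-1$ shadow bids other than $Z_i$. Then $Z_i>\tau_i$ if and only if $Z_i>\tau$, and in that case $\tau_i=\tau$.

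With smooth weights, there are almost surely no ties among shadow bids above $r$. So $X(\tau)=k$ when $\tau>r$, and in all cases $X(\tau)=\min\{X(r),k\}$.

\begin{lemma}\label{lem:formulas}
Every weighted binomial auction satisfies \eqref{eq:subgrad}. At every profile $b$,
\begin{align}
W&=\E\int_r^\infty\kappa(z)\min\{X(z),k\}\,dz,\label{eq:W}\\
R&=k\int_r^\infty\kappa(z)\Pr[X(z)>k]\,dz=k\,\E\,G(\tau),\label{eq:R}\\
u_i&=\E\,(\theta_ib_i-\tau_i)^+,\label{eq:u}\\
P&=\E\bigl[\tau\kappa(\tau)\min\{X(r),k\}\bigr].\label{eq:P}
\end{align}
If the weights are smooth, then also $p_i=\E\bigl[\tau\kappa(\tau)\one[Z_i>\tau]\bigr]$.
\end{lemma}

\begin{proof}
The function $\alpha_m(z)$ is non-decreasing in $z$ and non-increasing in $m$. So each $A_m$ is convex with subgradient $\alpha_m$, and $A_m-A_{m'}$ is non-decreasing for $m<m'$. By exchanging pairs, the decreasing order maximizes $\sum_iA_{m_i}(\theta_iv_i)$ over all rankings.

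Fix $v$, $b$ and the weights. Rank the identities in $\supp v\cup\supp b$ by their scores under $b$, and let $m_i$ refer to this ranking. The sum that defines $W(v)$ is then at least
\[
\sum_iA_{m_i}(\theta_iv_i)\ \ge\ \sum_iA_{m_i}(\theta_ib_i)+\sum_i\theta_i\alpha_{m_i}(\theta_ib_i)(v_i-b_i).
\]
Taking expectations proves \eqref{eq:subgrad}.

Let $N(z)$ be the number of scores above $z$. By definition, $W=\E\int_r^\infty\sum_{m=0}^{N(z)-1}\alpha_m(z)\,dz$. Given the scores, $X(z)$ has distribution $\mathrm{Bin}(N(z),1/\kappa(z))$. Summing the identity
\[
\E\min\{\mathrm{Bin}(m+1,s),k\}-\E\min\{\mathrm{Bin}(m,s),k\}=s\Pr[\mathrm{Bin}(m,s)<k]
\]
over $m<N(z)$, with $s=1/\kappa(z)$, gives \eqref{eq:W}. Consequently,
\[
u_i=W(b)-W(b_{-i})=\E\int_r^\infty\kappa(z)\,\one[Z_i>z,\ X(z)\le k]\,dz .
\]
Summing over $i$ and subtracting from \eqref{eq:W} gives \eqref{eq:R}. The event in the last display equals $\{T_i>z,\ \tau_i\le z<\theta_ib_i\}$. Since $T_i$ is independent of $(\theta_i,\tau_i)$, averaging over it cancels $\kappa(z)$ and gives \eqref{eq:u}.

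Suppose the weights are smooth and $b_i>0$. Then $\Pr[\theta_ib_i=\tau_i]=0$, so \eqref{eq:u} is differentiable in $b_i$. Its derivative $\E[\theta_i\one[\theta_ib_i>\tau_i]]$ must equal the subgradient $a_i(b)$. Therefore
\[
p_i=\E\bigl[\tau_i\one[\theta_ib_i>\tau_i]\bigr]
=\E\bigl[\tau_i\kappa(\tau_i)\one[Z_i>\tau_i]\bigr]
=\E\bigl[\tau\kappa(\tau)\one[Z_i>\tau]\bigr].
\]
If $b_i=0$, both sides vanish. Summing over $i$ gives \eqref{eq:P} for smooth weights. In general, use Claim~\ref{clm:smooth}. As $\varepsilon\downarrow0$, the perturbed shadow bids increase to $Z_i$, so $\tau$ and $X(r)$ converge. Bounded convergence then gives \eqref{eq:P}.
\end{proof}

\begin{lemma}\label{lem:mmic}
If the parameters are admissible up to $H$, then \eqref{eq:mmic2} holds at every profile whose bids are all at most $H$.
\end{lemma}

\begin{proof}
By Claim~\ref{clm:smooth}, we may assume the weights are smooth. Fix $b$ and $S$, and let $F=\supp b\setminus S$ be the set of fake bids. Split $X=X_S+X_F$ accordingly, and let $\sigma=\min\{z\ge r:X_S(z)\le k\}$. Since $\sigma\le\tau$, equation \eqref{eq:R} gives
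\[
R(b_S)=k\,\E\,G(\sigma)\le R(b).
\]
By Lemma~\ref{lem:formulas}, the other inequality of \eqref{eq:mmic2} is
\begin{equation}\label{eq:goal}
\E\bigl[kG(\tau)-\tau\kappa(\tau)X_F(\tau)\bigr]\ \le\ \E\bigl[kG(\sigma)\bigr].
\end{equation}

Treat the price $z\ge r$ as time. Let $\mathcal G_z$ be generated by all fake shadow bids and by the indicators $\one[Z_i>t]$ for $i\in S$ and $r\le t\le z$. Both $\sigma$ and $\tau$ are bounded stopping times. Admissibility says that $z\Pr[Z_i>z]$ is non-increasing. By independence, for $i\in S$ and $z<z'$,
\[
\E\bigl[z'\one[Z_i>z']\mid\mathcal G_z\bigr]
=\one[Z_i>z]\,\frac{z'\Pr[Z_i>z']}{\Pr[Z_i>z]}\le z\,\one[Z_i>z],
\]
reading $0/0$ as $0$. Hence $M(z)=zX_S(z)$ is a supermartingale. So is
\[
L(z)=\kappa(z)M(z)-\int_r^zM(t)\kappa'(t)\,dt,
\]
because $\kappa'\ge0$ and
\[
L(z')-L(z)=\kappa(z)\bigl(M(z')-M(z)\bigr)+\int_z^{z'}\bigl(M(z')-M(t)\bigr)\kappa'(t)\,dt .
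\]

Now consider the miner's payoff if the ascending auction stops at $z$ and fake bids buy all the units that real bids do not:
\[
\Phi(z)=kG(z)-z\kappa(z)\bigl(k-X_S(z)\bigr).
\]
Since $z\kappa(z)-G(z)=r+\int_r^zt\kappa'(t)\,dt$, we have
\[
\Phi(z)=L(z)-kr+\int_r^zt\bigl(X_S(t)-k\bigr)\kappa'(t)\,dt .
\]
The integrand is non-positive for $t\ge\sigma$, so $\Phi(\tau)-\Phi(\sigma)\le L(\tau)-L(\sigma)$.

Let $E=\{X(r)>k\}=\{\tau>r\}$, an event in $\mathcal G_r$. The process $\one_EL$ is a right-continuous supermartingale, bounded on bounded intervals. Optional stopping at the bounded times $\sigma\le\tau$ gives $\E[\one_EL(\tau)]\le\E[\one_EL(\sigma)]$. Using also $X_S(\sigma)\le k$, we get
\[
\E[\one_E\Phi(\tau)]\le\E[\one_E\Phi(\sigma)]\le\E[\one_E\,kG(\sigma)].
\]
On $E$ we have $X_F(\tau)=k-X_S(\tau)$ almost surely, so the quantity inside the left side of \eqref{eq:goal} is $\Phi(\tau)$. Off $E$ we have $\sigma=\tau=r$, and that quantity is $-rX_F(r)\le0=kG(\sigma)$. Adding the two cases proves \eqref{eq:goal}.
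\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Take $\theta_i\equiv1$ and $c=\infty$. This weighted auction is anonymous, and it is good by Remark~\ref{rem:build} and Lemmas~\ref{lem:formulas} and~\ref{lem:mmic}. Its allocation, and hence its payments, are those of Definition~\ref{def:binomial}. Here $X(r)=n_r$, $\kappa(z)=z/r$ and $G(z)=(z^2-r^2)/(2r)$.

If $n_r>k$, then \eqref{eq:P} and \eqref{eq:R} give $P=k\,\E[\tau^2]/r$ and $R=(P-kr)/2$. If $n_r\le k$, then $\tau=r$, so $R=0$. Each bid above $r$ then has $a_i=1$ and $\tau_i=r$, so it pays $r$ by \eqref{eq:u}. In both cases the revenue agrees with \eqref{eq:half}.
\end{proof}

\begin{remark}
Users do not gain from fake bids either, as the definitions of \cite{CS23,CRS24} require. Fake bids have non-negative payments, and they can only increase $\tau_i$ in \eqref{eq:u}.
\end{remark}

\subsection{Half of the Optimal Revenue}

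Let the bidders in a finite set $J$ have independent values. Define
\[
\OPT=\max_{q\in\X}\ \sum_{i\in J}q_i\,\sup_{\pi>0}\pi\Pr[v_i\ge\pi],
\]
and assume the suprema are finite. With unlimited blocks, $\OPT$ is Myerson's optimal revenue \cite{Mye81}, obtained by a trusted seller who posts a monopoly price to each bidder. With constrained blocks it can be smaller than Myerson's revenue, because space must be reserved in advance.

\begin{theorem}\label{thm:myerson}
Let the values be independent.
\begin{enumerate}
\item Fix $q\in\X$ and prices $\pi_i>0$ such that $V=\sum_{i\in J}q_i\pi_i\Pr[v_i\ge\pi_i]$ is positive, and let $\lambda=V/\max_i\pi_i$. Some good mechanism has
\[
\E\,R\ \ge\ \Bigl(\frac12-4\lambda^{-2/5}\Bigr)V .
\]
If blocks are unlimited, $q\equiv1$ and the prices are equal, a binomial auction suffices.
\item Every good mechanism has $\E\,R\le\OPT$. If all values lie in $[1,1+\delta]$, then every good mechanism has $\E\,R\le\frac{1+\delta}2\,\OPT$.
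\end{enumerate}
\end{theorem}

With monopoly prices and the best $q$, the first part gives $(\frac12-o(1))\OPT$ as $\lambda\to\infty$. For example, this holds with unlimited blocks and a growing number of i.i.d.\ bidders whose distribution has a monopoly price. The second part shows that $\frac12$ cannot be replaced by a larger constant.

\begin{proof}
(1) Rescale money so that $\max_i\pi_i=1$, which makes $V=\lambda$. Let $k=\lceil\lambda^{4/5}\rceil$, $r=k/\lambda$ and $c=\infty$. For $i\in J$, let $\theta_i$ be $1/\pi_i$ with probability $q_i\pi_i$ and $0$ otherwise. Give other identities weight $0$. In the special case of the statement, instead let $\theta_i\equiv1$ for all identities, which agrees with this definition on $J$. Since $a_i\le\E\theta_i\le q_i$, the weighted binomial auction is feasible. It is good by Lemmas~\ref{lem:formulas} and~\ref{lem:mmic}.

We may assume $\lambda^{2/5}>8$, since otherwise the bound follows from $R\ge0$. Then $r\le2\lambda^{-1/5}<1$. For $r\le z<1$, we have $Z_i>z$ whenever $v_i\ge\pi_i$, $\theta_i>0$ and $T_i>z$. These events are independent across bidders, and their probabilities sum to $\lambda r/z=k/z$. By Chebyshev's inequality,
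\[
\Pr[X(z)\le k]\le\frac{k/z}{(k/z-k)^2}\le\frac1{k(1-z)^2}.
\]
Averaging \eqref{eq:R} over the values gives
\[
\E\,R\ \ge\ \lambda\int_r^1z\Pr[X(z)>k]\,dz
\ \ge\ \lambda\left(\frac{1-r^2}2-\int_0^1\min\Bigl\{1,\frac1{kt^2}\Bigr\}dt\right)
\ \ge\ \lambda\left(\frac12-\frac{r^2}2-\frac2{\sqrt k}\right).
\]
Both $r^2/2$ and $2/\sqrt k$ are at most $2\lambda^{-2/5}$.

(2) Let $q\in\X$ be the quota vector of a good mechanism. A bidder with $q_i=0$ pays nothing. Otherwise, for fixed $v_{-i}$, the rules $a_i/q_i$ and $p_i/q_i$ form a truthful, individually rational single-bidder auction. Its expected revenue is at most $\sup_\pi\pi\Pr[v_i\ge\pi]$ \cite{Mye81}. By independence, $\E\,R\le\E\,P\le\OPT$.

If values lie in $[1,1+\delta]$, then $\OPT\ge\sum_{i\in J}q_i$. Theorem~\ref{thm:burn} gives $R\le\frac12\,q\cdot v\le\frac{1+\delta}2\OPT$.
\end{proof}

The parameters above use an estimate of demand. Some such estimate is necessary for a constant-factor guarantee, even when all values are known to equal $1$.

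\begin{claim}\label{clm:demand}
Let $v$ consist of $N\ge2$ unit values. If a good mechanism has $R(v_S)\ge\gamma|S|$ for all $S\subseteq\supp v$ with $|S|\ge2$, then $\gamma\le1/(1+\ln N)$.
\end{claim}

\begin{proof}
Assume $\gamma>0$, and use $y$ and $\rho$ from the proof of Theorem~\ref{thm:burn}. We have $\rho(s)\ge\gamma Ns\bigl(1-(1-s)^{N-1}\bigr)$. Since $y\ge0$, equation \eqref{eq:ode} gives
\[
y(1)\ge\int_0^1\frac{\rho(s)}{s^2}\,ds\ge\gamma N\sum_{j=1}^{N-1}\frac1j\ge\gamma N\ln N .
\]
Finally, $\rho(1)\ge\gamma N$, and $y(1)+\rho(1)\le N$ by \eqref{eq:split}.
\end{proof}

\subsection{The Exact Frontier}

For a good mechanism and a profile with $q\cdot v>0$, call $(U,R,B,D)/(q\cdot v)$ the resulting \emph{division}. Let
\[
\Delta=\Bigl\{(U,R,B,D)\in[0,1]^4:\ U+R+B+D=1,\quad B\ge\frac{R+B}2\,e^{-D/(R+B)}\Bigr\},
\]
where the right side of the inequality is $0$ when $R+B=0$. This set is closed.

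\begin{theorem}\label{thm:frontier}
Every division produced by a good mechanism lies in $\Delta$. Conversely, every point of $\Delta$ is the limit, as $n\to\infty$, of divisions produced by good mechanisms on $n$ bidders of value $1$. The converse holds in each of two settings:
\begin{enumerate}
\item anonymous mechanisms with unlimited blocks and infinitely many identities;
\item mechanisms with any fixed block size $K\ge1$ and $|\I|=n$.
\end{enumerate}
\end{theorem}

The weights we need are admissible only up to a finite $H$. The next claim, proved in Appendix~\ref{app:proofs}, extends such an auction to all bids. Bids above $H$ buy certain confirmation for a surcharge, which is burned.

\begin{claim}\label{clm:cap}
Let a weighted binomial auction be admissible up to $H<\infty$. With unlimited blocks, there is a good mechanism that agrees with it when all bids are at most $H$, and always confirms bids above $H$. It is anonymous if the weights are identically distributed.
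\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
The first assertion is Theorem~\ref{thm:burn}. For the converse, start with the first setting.

\emph{The boundary.} Fix $\eta\in(0,1]$, and let $c=1/(1+\ln(1/\eta))$ and $\ell=c/\eta$. Use i.i.d.\ weights with the truncated equal-revenue distribution
\[
\Pr[\theta>z]=\min\{1,c/z\}\cdot\one[z<\ell]\qquad(z>0).
\]
Then $\E\theta=c+c\ln(\ell/c)=1$. Let $k=\lceil\sqrt n\rceil$ and $r=k\ell/n$, with $n$ large enough that $r<c$.

For a bid $b\le1$, the function in \eqref{eq:admissible} equals
\[
r\max\{1,z/c\}\,\min\{1,cb/z\}\cdot\one[z<\ell b].
\]
Apart from the indicator, this is $r\min\{1,cb/z\}$ on $[r,c]$ and the constant $rb$ on $[c,\infty)$. So the parameters are admissible up to $1$. Claim~\ref{clm:cap} gives an anonymous good mechanism in which all quotas are $1$.

Consider $n$ bids equal to $1$. For $r\le z<\ell$ we have $\Pr[Z_i>z]=r/z$, so $X(z)$ is binomial with mean $k\ell/z$. As $n\to\infty$, we have $r\to0$ and $k\to\infty$. Chebyshev's inequality gives $\Pr[X(z)>k]\to1$ for each fixed $z\in(0,\ell)$. Since $\tau\le\ell$, it follows that $\tau\to\ell$ in probability. Also $X(r)=n>k$ and $k/(nr)=1/\ell$. By \eqref{eq:R} and \eqref{eq:P},
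\[
\frac Rn=\frac1\ell\,\E\int_r^\tau\min\{z,c\}\,dz\ \to\ c\Bigl(1-\frac\eta2\Bigr),
\qquad
\frac Pn=\frac1\ell\,\E\bigl[\tau\min\{\tau,c\}\bigr]\ \to\ c .
\]
By \eqref{eq:W}, $W\le kG(\ell)$, and $kG(\ell)/n$ has the same limit as $R/n$. Hence $U/n\to0$. The divisions therefore converge to
\begin{equation}\label{eq:boundary}
\bigl(0,\ c(1-\eta/2),\ c\eta/2,\ 1-c\bigr).
\end{equation}
Since $(1-c)/c=\ln(1/\eta)$, this point meets the burn inequality with equality.

\emph{The rest of $\Delta$.} We use two more anonymous mechanisms. The first confirms every positive bid for free, and has division $(1,0,0,0)$. The second posts the burned price $1$, and confirms bids equal to $1$ with probability $c$. On unit values its division is $(0,0,c,1-c)$. Both have additive $W$ and zero revenue, so they are good by Remark~\ref{rem:build}. All three mechanisms confirm every bid above $1$. Their mixtures thus have all quotas equal to $1$, and divisions mix linearly.

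Take $(U,R,B,D)\in\Delta$ with $P=R+B>0$. Choose $\eta=e^{-D/P}$, so that $c=P/(P+D)$. The definition of $\Delta$ gives $c\eta/2\le B/(P+D)\le c$. Hence $(0,R,B,D)/(P+D)$ is a convex combination of \eqref{eq:boundary} and $(0,0,c,1-c)$. Give this combination weight $P+D$, and give the free mechanism weight $U$. If $P=0$, mix the free mechanism with the posted price for $c=0$.

\emph{The second setting.} Restrict these mechanisms to $n\ge K$ identities, and multiply all their rules by $K/n$. They remain good, they are feasible for block size $K$, and their divisions do not change.
\end{proof}

\section{Discussion}

Gafni and Yaish \cite{GY24} showed that OCA-proofness is weaker than SCP. Our results measure what the difference is worth when DSIC and MMIC are also required. With unlimited blocks, SCP leaves the miner no revenue \cite{CS23}, while OCA-proofness allows half of the optimum in large markets. On the other hand, OCA-proofness does not help in allocating scarce space. By Theorem~\ref{thm:quota}, the joint utility of any good mechanism is matched on every profile by a free lottery whose probabilities are fixed in advance.

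The frontier also shows what it costs to burn less than half. A good mechanism can burn a fraction $\beta<\frac12$ of the fees at a profile only if the deadweight loss there is at least $\ln\frac1{2\beta}$ times the fees, and this is asymptotically attainable. The mechanisms that attain it are tuned to the profile. The binomial auction's share \eqref{eq:half} holds on all profiles at once.

The positive results have two limitations, and neither can simply be removed. They use trusted randomness, and Theorem~\ref{thm:det} rules out deterministic alternatives. In an open anonymous system they need blocks that can stretch, as Corollary~\ref{cor:finite} shows.

Two questions remain. The factor $\frac12$ is optimal in the worst case over priors, but we have not identified the optimal good mechanism for each individual prior. Also, our analysis concerns a single block. Claim~\ref{clm:demand} shows that the parameters must track demand, and it would be useful to know whether they can be updated from past blocks without creating incentives for far-sighted miners to manipulate them.

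\begin{thebibliography}{CSZZ22}

\bibitem[AL20]{AL20}
M.~Akbarpour and S.~Li. Credible auctions: A trilemma. \emph{Econometrica} 88(2), 2020.

\bibitem[CRS24]{CRS24}
H.~Chung, T.~Roughgarden and E.~Shi. Collusion-resilience in transaction fee mechanism design. \emph{EC}, 2024. arXiv:2402.09321.

\bibitem[CS23]{CS23}
H.~Chung and E.~Shi. Foundations of transaction fee mechanism design. \emph{SODA}, 2023. arXiv:2111.03151.

\bibitem[CSZZ22]{CSZZ22}
X.~Chen, D.~Simchi-Levi, Z.~Zhao and Y.~Zhou. Bayesian mechanism design for blockchain transaction fee allocation. arXiv:2209.13099.

\bibitem[FGR24]{FGR24}
M.~V.~X.~Ferreira, Y.~Gafni and M.~Resnick. Incentive-compatible collusion-resistance via posted prices. arXiv:2412.20853.

\bibitem[GTW25]{GTW25}
A.~Ganesh, C.~Thomas and S.~M.~Weinberg. Characterizing off-chain influence proof transaction fee mechanisms. arXiv:2512.02354.

\bibitem[GY22]{GY22}
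Y.~Gafni and A.~Yaish. Discrete \& Bayesian transaction fee mechanisms. arXiv:2210.07793.

\bibitem[GY24]{GY24}
Y.~Gafni and A.~Yaish. Barriers to collusion-resistant transaction fee mechanisms. arXiv:2402.08564.

\bibitem[Hol79]{Hol79}
B.~Holmstr\"om. Groves' scheme on restricted domains. \emph{Econometrica} 47(5), 1979.

\bibitem[LSZ19]{LSZ19}
R.~Lavi, O.~Sattath and A.~Zohar. Redesigning Bitcoin's fee market. \emph{WWW}, 2019.

\bibitem[Mye81]{Mye81}
R.~B.~Myerson. Optimal auction design. \emph{Mathematics of Operations Research} 6(1), 1981.

\bibitem[Owe72]{Owe72}
G.~Owen. Multilinear extensions of games. \emph{Management Science} 18(5), 1972.

\bibitem[Rou20]{Rou20}
T.~Roughgarden. Transaction fee mechanism design for the Ethereum blockchain: An economic analysis of EIP-1559. arXiv:2012.00854.

\bibitem[Rou21]{Rou21}
T.~Roughgarden. Transaction fee mechanism design. \emph{EC}, 2021. arXiv:2106.01340.

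\bibitem[SCW23]{SCW23}
E.~Shi, H.~Chung and K.~Wu. What can cryptography do for decentralized mechanism design? \emph{ITCS}, 2023.

\bibitem[vS13]{vS13}
N.~van Saberhagen. CryptoNote v2.0. White paper, 2013.

\bibitem[WSC24]{WSC24}
K.~Wu, E.~Shi and H.~Chung. Maximizing miner revenue in transaction fee mechanism design. \emph{ITCS}, 2024. arXiv:2302.12895.

\end{thebibliography}

\appendix

\section{Missing Proofs}\label{app:proofs}

\begin{proof}[Proof of Claim~\ref{clm:smooth}]
Given a positive value of $\theta_i$, the weight $\theta_i^\varepsilon$ has a density. So the new weights are smooth. They are bounded, and their means are at most $1$. Given $\xi_i$, the function in \eqref{eq:admissible} is the original function at the smaller bid $(1-\varepsilon\xi_i)b_i$. Averaging over $\xi_i$ preserves its monotonicity.

Fix a profile $b$, the weights $\theta_i$, and distinct $\xi_i$. For small $\varepsilon$, the positive perturbed scores are ranked as the original scores are, with ties broken in favor of smaller $\xi_i$. This tie-breaking is uniformly random. The perturbed scores increase to the original ones as $\varepsilon\downarrow0$. Each $\alpha_m$ is left-continuous, and each $A_m$ is continuous. Bounded convergence therefore gives $a^\varepsilon(b)\to a(b)$ and $W^\varepsilon(b)\to W(b)$. The formulas of Remark~\ref{rem:build} then give convergence of $p$, $B$ and $R$.
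\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:cap}]
Let $a,W,u,p,R$ refer to the weighted auction, and write $\bar b_i=\min\{b_i,H\}$. Define
\[
\widehat W(b)=W(\bar b)+\sum_i(b_i-H)^+,\qquad
\widehat a_i(b)=\begin{cases}a_i(\bar b)&b_i\le H,\\ 1&b_i>H.\end{cases}
\]
Fix $b$, and let $g_i(t)=a_i(\bar b)\min\{t,H\}+(t-H)^+$. Since $a_i(\bar b)\le1$, this function is convex, and $\widehat a_i(b)$ is a subgradient of it at $b_i$. Applying \eqref{eq:subgrad} to $W$ gives
\[
\widehat W(v)-\widehat W(b)\ \ge\ \sum_i\bigl(g_i(v_i)-g_i(b_i)\bigr)\ \ge\ \widehat a(b)\cdot(v-b).
\]
So we may define payments and burn by Remark~\ref{rem:build}.

The resulting utilities are $\widehat u_i(b)=u_i(\bar b)+(b_i-H)^+$, and hence $\widehat R(b)=R(\bar b)$. If $b_i\le H$, then $\widehat p_i(b)=p_i(\bar b)$. If $b_i>H$, then
\[
\widehat p_i(b)=H-u_i(\bar b)\ \ge\ Ha_i(\bar b)-u_i(\bar b)=p_i(\bar b).
\]
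By Lemma~\ref{lem:mmic} at the profile $\bar b$, every $S$ satisfies
\[
0\le\widehat R(b)-\widehat R(b_S)\le\sum_{j\notin S}p_j(\bar b)\le\sum_{j\notin S}\widehat p_j(b).
\]
This is \eqref{eq:mmic2}, so the mechanism is good. The construction treats identities symmetrically when their weights have the same distribution.
\end{proof}

\end{document}
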